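# Dimension-independent convergence orders of scenario methods for mixed-integer two-stage stochastic programs with normal right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the accuracy that scenario sets can achieve, uniformly in the dimension, for mixed-integer two-stage stochastic programs. The recourse data are fixed and rational. Only the right-hand side is random. It is a linear image of a normal vector, is nondegenerate in a quantified sense, and the linear map is unknown to the scenario generator. If the covariance eigenvalues decay with exponent $\beta$, the best dimension-independent order of the mean absolute error of optimal values lies between $(1+\beta)/(2+\beta)$ and $(1+2\beta)/(2+2\beta)$. Hence the Monte Carlo order can be improved if and only if $\beta>0$, and orders arbitrarily close to one are attainable if and only if $\beta=\infty$. For $\beta\ge2$ the obstruction to order one disappears if negative weights are admitted.

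## 1 Introduction

A two-stage stochastic program is usually solved by replacing its probability distribution with $n$ scenarios and their probabilities. If the second stage contains integer decisions, each scenario adds integer variables to the resulting model. The order of convergence in $n$ therefore decides which accuracies are within reach. Monte Carlo (MC) sampling has order $1/2$ in every dimension.

Leövey and Römisch [11] combine randomized Quasi-Monte Carlo (QMC) methods with principal component analysis (PCA) of the covariance matrix. Their error estimate has a term of order $n^{-1+\delta}$ and a remainder. The remainder is small if the effective dimension is low, but no rate is given for it. In dimension $200$ they observe orders close to $1$ under PCA and close to $1/2$ under Cholesky factorization. This raises the question of how fast the eigenvalues must decay for an order above $1/2$, or close to $1$, to hold independently of the dimension $d$.

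Earlier results leave this question open. The orders proved for scrambled nets and oblique jumps tend to $1/2$ as $d$ grows [9]. Preintegration [8] can restore fast convergence, but it requires exact univariate integration and does not produce scenarios. Dimension-independent rates for sparse grids [16] concern smooth integrands and signed weights. In fixed dimension, lattice rules have discrepancy $O(n^{-1}\log^d n)$ for polytopes with prescribed facet directions [5]. For half-spaces the same order is possible on average over the directions [4], so the mean square lower bound of [1] does not restrict mean absolute errors. The lower bounds for nonnegative weights in [7] concern geometric discrepancies on the cube and involve no eigenvalue decay.

We answer the question for programs with deterministic costs, fixed rational recourse data and a nondegenerate normal right-hand side $h+H\xi$ (Section 2). The scenario generator sees the covariance of $\xi$ but not $H$, as is the case for QMC with PCA. If the eigenvalues decay with exponent $\beta$, the best order $\alpha^*$ satisfies
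$$
1-\frac1{2+\beta}\le\alpha^*\le1-\frac1{2+2\beta}.
$$
The spectra of Brownian motion and of the Ornstein–Uhlenbeck process have $\beta=2$. For them the best order lies between $3/4$ and $5/6$.

The left inequality is proved by a construction (Sections 3 and 4). The right one holds for all randomized rules with nonnegative weights (Section 5). We show that an accurate rule must contain many nearly orthogonal scenarios, and that such scenarios produce fluctuations at every jump. For $\beta\ge2$, signed weights attain every order below one (Section 6). In this setting, scenario generation is thus strictly harder than quadrature.

## 2 Two-stage models and scenario rules

We fix a sequence $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ with decay exponent
$$
\beta=\liminf_{j\to\infty}\frac{\log(1/\lambda_j)}{\log j}\in[0,\infty].
$$
Let $P$ be the centered normal distribution on $\mathbb R^d$ whose covariance $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d$. In PCA coordinates $\xi_j=\sqrt{\lambda_j}\,z_j$, where $z$ has the standard normal distribution $\gamma_d$. We identify measures in the variables $\xi$ and $z$, and write $\mu(f)$ for $\int f\,d\mu$.

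The optimal value of the two-stage program is
$$
v(P)=\inf_{x\in X}P(f(x,\cdot)),\qquad f(x,\xi)=\langle q_0,x\rangle+\Phi(h+H\xi-Vx),\tag{1}
$$
where, for $t\in\mathbb R^r$,
$$
\Phi(t)=\inf\{\langle q_1,y_1\rangle+\langle q_2,y_2\rangle:W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.\tag{2}
$$
For some $\kappa>0$ we assume:

(A1) The recourse data $W_1,W_2,q_1,q_2$ are rational.

(A2) $X$ is nonempty and compact, and $f$ is finite on $X\times\mathbb R^d$.

(A3) $\|H\|\le1$, and $\langle\Sigma a,a\rangle\ge\kappa|a|^2$ for all $a$ in the row space of $H$.

Every single program satisfies (A3) after rescaling. Its role is to keep $\kappa$ fixed as $d$ grows. We impose neither the geometric condition of [11] nor a bound on the number of integer decisions.

A *signed rule* is a random measure $Q=\sum_{j=1}^nw_j\delta_{\xi^j}$ with $\sum_jw_j=1$. It is a *scenario rule* if all $w_j\ge0$. For given recourse data and $\kappa$ we put
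$$
e(Q)=\sup\mathbb E|v(P)-v(Q)|,\qquad e_n=\sup_d\inf_Qe(Q).
$$
The first supremum runs over all $q_0,X,V,h,H$ satisfying (A2) and (A3). The infimum runs over scenario rules with at most $n$ nodes. Let $\alpha^*$ be the supremum of all $\alpha$ such that $e_n=O(n^{-\alpha})$ for all rational recourse data and all $\kappa>0$.

**Theorem 1.** *If $\beta<\infty$, then*
$$
\frac{1+\beta}{2+\beta}\le\alpha^*\le\frac{1+2\beta}{2+2\beta}.
$$
*If $\beta=\infty$, then $\alpha^*=1$. In particular, $\alpha^*>1/2$ if and only if $\beta>0$, and $\alpha^*=1$ if and only if $\beta=\infty$.*

The proof is completed in Section 5. Constants $C,c>0$ may depend on the recourse data, on $(\lambda_j)$, on $\kappa$ and on fixed auxiliary parameters. They never depend on $n$, $d$ or the remaining data of (1).

We first reduce the error to a discrepancy, in the spirit of [15]. This uses the following proximity theorem.

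**Proposition 1.** *[3, Theorem 2.1] Assume (A1). If $\Phi(t)$ and $\Phi(t')$ are finite, both infima are attained, and every solution for $t$ lies within distance $C(1+|t-t'|)$ of a solution for $t'$.*

We may assume $H\neq0$. Let the rows of $A$ be an orthonormal basis of the row space of $H$, and let $\Xi_S=\{\xi:\|A\xi\|_\infty\le S\}$. Given vectors $a_1,\dots,a_K$, a *cell* is a set
$$
\{\xi\in\Xi_S:\langle a_k,\xi\rangle\in I_k,\ k=1,\dots,K\}
$$
with arbitrary intervals $I_k$. Let $D_S(\mu,\mu')$ be the supremum of $|\mu(B)-\mu'(B)|$ over all cells $B$. For a finitely supported signed measure $\mu$, put $\mu^\circ=\mu/\mu(\mathbb R^d)$ if $\mu(\mathbb R^d)\ge1/2$, and $\mu^\circ=\delta_0$ otherwise.

**Lemma 1.** *Assume (A1)–(A3). There are $K\le C$ unit vectors $a_k$ in the row space of $H$, including the rows of $A$, such that for all $S\ge2$*
$$
\sup_{x\in X}|(\mu^\circ-P)(f(x,\cdot))|\le CS^CD_S(\mu,P)+C\int_{\mathbb R^d\setminus\Xi_S}(1+|A\xi|)\,d(|\mu|+P).\tag{3}
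$$
*The same bound holds for $|v(P)-v(\mu^\circ)|$.*

*Proof.* Fix $x$ and put $\bar f=f(x,\cdot)-f(x,0)$. By Proposition 1, $|\bar f(\xi)|\le C(1+|A\xi|)$. Moreover, for $\xi\in\Xi_S$ the variable $y_2$ may be restricted to a set $Y$ with at most $(CS)^{m_2}$ elements.

The cone $\{(t,\tau):\exists y_1,\ W_1y_1\le t,\ \langle q_1,y_1\rangle\le\tau\}$ is polyhedral. We describe it by finitely many inequalities $\langle g_k,t\rangle\le g_k'\tau$. As the $a_k$ we take the rows of $A$ and the normalized nonzero vectors $H^\top g_k$.

Within $\Xi_S$, the set $\{\bar f\le\tau\}$ is a union of $|Y|$ polyhedra with normals $a_k$. It is therefore a disjoint union of at most $(|Y|+1)^K$ cells. Integration over $|\tau|\le CS$ shows that the right-hand side of (3) bounds $|(\mu-P)(\bar f)|$. It also bounds $|\mu(\mathbb R^d)-1|$. Finally, $|P(\bar f)|\le C$ and
$$
|(\mu^\circ-P)(\bar f)|\le2|(\mu-P)(\bar f)|+2|P(\bar f)|\,|\mu(\mathbb R^d)-1|.\qquad\square
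$$

## 3 Kronecker rules and randomized moment matching

The first $s$ principal components will be treated by a weighted Kronecker rule. Let $T\ge2$, let $\phi_s$ be the density of $\gamma_s$, and let $\gamma_s^T$ be the restriction of $\gamma_s$ to $[-T,T)^s$. For $\mathbf g,\triangle\in[0,1)^s$ define
$$
\mathcal K^L_{\mathbf g,\triangle}=\frac{(2T)^s}{L}\sum_{j=1}^L\phi_s(u^j)\,\delta_{u^j},\qquad u^j=2T\{j\mathbf g+\triangle\}-(T,\dots,T),
$$
where braces denote fractional parts. For each $\mathbf g$, the mean of this measure over a uniform shift $\triangle$ is $\gamma_s^T$. The next lemma adapts the averaging idea of [5] to normal weights.

**Lemma 2.** *Let $b_1,\dots,b_K\in\mathbb R^s$. Let $D(\mathbf g)$ be the supremum of*
$$
\big|(\mathcal K^L_{\mathbf g,\triangle}-\gamma_s^T)\{u:\langle b_k,u\rangle\in I_k,\ k\le K\}\big|
$$
*over all shifts $\triangle$ and intervals $I_k$. For uniform $\mathbf g$,*
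$$
\mathbb ED(\mathbf g)\le C(s,K)\,T^s(\log TL)^{K+s+1}L^{-1}.
$$

*Proof.* We discard zero vectors, normalize the others, and add the $s$ constraints that define the cube. This leaves $J\le K+s$ constraints. Their intervals may be taken of length at most $2T\sqrt s$.

Enlarge, respectively shrink, $I_k$ by $1/L$ at both ends, and convolve its indicator with the uniform density on $[-1/L,1/L]$. We obtain functions $0\le\psi_k^-\le\mathbb 1_{I_k}\le\psi_k^+\le1$ whose Fourier transforms are bounded by
$$
m(\omega)=C\min\{T,|\omega|^{-1},L\omega^{-2}\},\qquad\int m\le C\log TL.
$$
The functions $F^\pm(u)=\phi_s(u)\prod_k\psi_k^\pm(\langle b_k,u\rangle)$ satisfy $\int(F^+-F^-)\le C/L$. For all choices of the intervals,
$$
|\hat F^\pm(\eta)|\le M(\eta):=\int_{\mathbb R^J}\exp\Big(-\tfrac12\big|\eta-\textstyle\sum_k\omega_kb_k\big|^2\Big)\prod_km(\omega_k)\,d\omega,
$$
and $\sum_{\mathbf k\in\mathbb Z^s}M(\pi\mathbf k/T)\le CT^s(\log TL)^J$. We apply the rule to the Fourier series of the $2T$-periodizations of $F^\pm$ and find
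$$
D(\mathbf g)\le\frac CL+\sum_{\mathbf k\ne0}M(\pi\mathbf k/T)\,\Big|\frac1L\sum_{j=1}^Le^{2\pi\mathrm ij\langle\mathbf k,\mathbf g\rangle}\Big|.
$$
Since $\langle\mathbf k,\mathbf g\rangle$ is uniform modulo one, the last factor has mean at most $(1+\log L)/L$. $\square$

The remaining components will be treated by the sub-isotropic rounding method of [2]. We include a proof of the version we need.

**Lemma 3.** *Let $\gamma$ be a standard normal distribution and $M\ge N$. Let $\mathcal V$ be a space of polynomials with $1\in\mathcal V$ and $\dim\mathcal V\le N$. There is a random probability measure $\nu$ with at most $3N$ atoms, each of weight at most $1/N$, such that $\mathbb E\nu=\gamma$ and*
$$
\mathbb E|\nu(F)-\gamma(F)|^2\le\frac{\|F\|_2^2}{M}+\frac{2\operatorname{dist}(F,\mathcal V)^2}{N}\qquad(F\in L_2(\gamma)).
$$

*Proof.* Draw independent points $\zeta^1,\dots,\zeta^M$ from $\gamma$ and start with $w_i=N/M$. Suppose that $J=\{i:0<w_i<1\}$ has $k>2N$ elements. Then the space
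$$
\mathcal L=\Big\{a\in\mathbb R^J:\sum_ia_iF(\zeta^i)=0\text{ for all }F\in\mathcal V\Big\}
$$
has dimension greater than $k/2$.

We claim that some $G\succeq0$ with trace one and range in $\mathcal L$ satisfies $G\preceq2\operatorname{diag}G$. By the minimax theorem it suffices to find, for each $Y\succeq0$, a nonzero $a\in\mathcal L$ with $a^\top(2\operatorname{diag}Y-Y)a\ge0$. Write $Y=D^{1/2}ZD^{1/2}$ with $D=\operatorname{diag}Y$, $Z\succeq0$ and $\operatorname{tr}Z\le k$. At most $k/2$ eigenvalues of $Z$ exceed $2$. Hence $2D-Y$ is nonnegative on a subspace of codimension at most $k/2$, and this subspace meets $\mathcal L$ nontrivially.

Replace $w$ by $w+\epsilon G^{1/2}e$. Here $e$ is a uniform sign vector, and $\epsilon$ is the largest number for which all outcomes stay in $[0,1]^M$. Each step shrinks $J$ with probability at least $2^{-M}$. Thus $|J|\le2N$ is reached almost surely, and we put $\nu=N^{-1}\sum_iw_i\delta_{\zeta^i}$. Since $\sum_iw_i=N$, there are at most $3N$ atoms.

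Given the sample, $w$ is a martingale, and the inequality for $G$ yields
$$
\operatorname{Var}\sum_iw_iF(\zeta^i)\le2\sum_i|F(\zeta^i)|^2\operatorname{Var}w_i\le\frac{2N}M\sum_i|F(\zeta^i)|^2.
$$
The left-hand side is unchanged when an element of $\mathcal V$ is subtracted from $F$. The conditional mean of $\nu(F)$ is the sample mean, so the assertion follows. $\square$

## 4 Error analysis of the scenario rule

**Theorem 2.** *Let $\sum_j\lambda_j^p<\infty$ for some $p>0$. There are scenario rules $Q$ with at most $n$ nodes, depending only on $n,d,p,\kappa$ and $(\lambda_j)$, such that every program with (A1)–(A3) satisfies, for $n\ge2$,*
$$
\mathbb E|v(P)-v(Q)|\le\mathbb E\sup_{x\in X}|(Q-P)(f(x,\cdot))|\le C(\log n)^C\,n^{-(1+p)/(1+2p)}.
$$

*Proof.* Put $\rho=\kappa/4$ and fix $s$ with $\sum_{j>s}(\lambda_j/\rho)^p\le1/2$. We may assume that $n$ is large and, after adding unused coordinates, that $d>s$. Write $z=(u,\zeta)$ with $u\in\mathbb R^s$, and set
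$$
N=\lfloor n^{2p/(1+2p)}\rfloor,\quad L=\lfloor n/(3N)\rfloor,\quad M=\lceil N^{1+1/p}\rceil,\quad S=T=\log n.
$$
Let $\Lambda$ consist of the multi-indices $m=(m_j)_{j>s}$ with $\prod_j(\lambda_j/\rho)^{pm_j}\ge2/N$. The sum of these products over all $m$ is at most $2$, so $|\Lambda|\le N$.

Apply Lemma 3 to the span $\mathcal V$ of the Hermite polynomials indexed by $\Lambda$. This gives $\nu=\sum_i\nu_i\delta_{\zeta^i}$. With independent uniform $\mathbf g,\triangle_1,\triangle_2,\dots$ we define
$$
\mu=\sum_i\nu_i\,\mathcal K^L_{\mathbf g,\triangle_i}\otimes\delta_{\zeta^i},\qquad Q=\mu^\circ.\tag{4}
$$
Since $\mathbb E\mu\le P$, the integral in (3) has mean $O(1/n)$. It remains to estimate $D_S(\mu,P)$.

We first compare $\gamma_s\otimes\nu$ with $P$. Let $a=A^\top\omega$, so that $|a|=|\omega|$. By (A3) and $\lambda_{s+1}\le\rho$,
$$
\sum_{j\le s}\lambda_ja_j^2\ge3\rho|\omega|^2.\tag{5}
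$$
The Hermite coefficients of $F_\omega(\zeta)=\exp(\mathrm i\sum_{j>s}\sqrt{\lambda_j}a_j\zeta_j)$ have squared moduli at most $\prod_j(\lambda_ja_j^2)^{m_j}/m_j!$. Therefore
$$
\operatorname{dist}(F_\omega,\mathcal V)^2\le(2/N)^{1/p}\sum_m\prod_j\frac{(\rho a_j^2)^{m_j}}{m_j!}\le(2/N)^{1/p}e^{\rho|\omega|^2}.
$$
The vector $A\xi$ has a density under both measures. By Plancherel's theorem, (5) and Lemma 3, the mean squared $L_2$-distance of these densities is at most
$$
CN^{-1-1/p}\int e^{-3\rho|\omega|^2}e^{\rho|\omega|^2}\,d\omega.
$$
Cells are preimages under $A$ of subsets of a cube of side $2S$. The Cauchy–Schwarz inequality gives
$$
\mathbb ED_S(\gamma_s\otimes\nu,P)\le CS^{r/2}N^{-1/2-1/(2p)}.\tag{6}
$$

Next we compare $\mu$ with $\gamma_s^T\otimes\nu$, which differs from $\gamma_s\otimes\nu$ by $O(1/n)$ in total variation. Condition on $\nu$ and $\mathbf g$. The sections of a cell $B$ at fixed $\zeta$ are sets as in Lemma 2, with normals independent of $B$ and $\zeta$. Thus $(\mu-\gamma_s^T\otimes\nu)(B)$ is a sum of independent centered variables bounded by $\nu_iD(\mathbf g)$, and $\sum_i\nu_i^2\le1/N$.

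At most $(CSn)^{2K}$ cells have interval endpoints in $n^{-1}\mathbb Z$. By (5), every cell lies between two of them whose $(\gamma_s\otimes\nu)$-measures differ by at most $C/n$. Hoeffding's inequality for these finitely many cells and the positivity of $\mu$ give
$$
\mathbb ED_S(\mu,\gamma_s\otimes\nu)\le C\sqrt{\frac{\log n}N}\;\mathbb ED(\mathbf g)+\frac Cn\le\frac{C(\log n)^C}{L\sqrt N}.\tag{7}
$$
Both (6) and (7) have the asserted order, and Lemma 1 completes the proof. $\square$

*Remark 1.* The rule does not depend on $H$. Hence the bound also holds for an average of arbitrarily many recourse functions with the same recourse data, each with its own $h,H,V$ satisfying (A2) and (A3).

## 5 Lower bounds for scenario rules

Fix $b\ge0$ and an integer $\ell\ge3$. Let $R$ satisfy $\lambda_{R+2}\ge R^{-b}$. Put $d=R+2$ and $\sigma=R^{-b/2}$, and write $z=(u_1,u_2,\zeta)$ with $\zeta\in\mathbb R^R$. For *admissible* parameters $\tau\in[0,1]$ and $|\theta|,|\theta'|\le2$ let
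$$
\eta_1=u_1+\tau u_2+\sigma\langle\theta',\zeta\rangle,\qquad\eta_2=u_2+\sigma\langle\theta,\zeta\rangle.
$$
With $\chi=\sqrt{\lambda_2/11}$, we consider the number of units needed to cover two loads,
$$
f(x,\xi)=\min\{y\in\mathbb Z:\ y\ge0,\ y\ge\chi\eta_1-x_1,\ y\ge\chi\eta_2-x_2\}.\tag{8}
$$
As functionals of $\xi$, the variables $\eta_1$ and $\eta_2$ have squared norms at most $6/\lambda_2$ and $5/\lambda_2$. Moreover,
$$
\operatorname{Var}(\omega_1\eta_1+\omega_2\eta_2)\ge\omega_1^2+(\tau\omega_1+\omega_2)^2\ge(\omega_1^2+\omega_2^2)/3.
$$
Thus (A1)–(A3) hold with $\kappa=\lambda_2/33$.

**Theorem 3.** *Let $R$ be sufficiently large and $\lambda_{R+2}\ge R^{-b}$. For the recourse data of (8) and $\kappa=\lambda_2/33$, every scenario rule on $\mathbb R^{R+2}$ with $n\le R^{(\ell-1)(1+b)}$ nodes satisfies*
$$
e(Q)>\tfrac12R^{-\ell(b+1/2)}.
$$

Throughout this section $n\le R^{\ell(1+b)}$, $T=\log R$ and $k=\lceil T\rceil$. A quantity is *negligible* if it decays faster than every power of $R$.

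We call a random nonnegative measure $Q$, with at most $n$ atoms and mass at most one, *$\epsilon$-accurate* if
$$
\mathbb E\big|(Q-P)\{\eta_1\le t_1,\ \eta_2\le t_2\}\big|\le\epsilon\tag{9}
$$
for all admissible parameters and all $t_1,t_2\in\mathbb R\cup\{\infty\}$. We have $f(x,\cdot)-f(x+(1,1),\cdot)=1-\mathbb 1_{\{\chi\eta\le x\}}$. Choosing singletons for $X$, we see that every scenario rule is $2e(Q)$-accurate.

Let $I$ be $\mathbb R$ or an interval $(t,t']$, and let $\varphi$ be absolutely continuous with $\varphi'\in L_1$. Integration of (9) over $t_2$ gives
$$
\mathbb E\big|(Q-P)(\mathbb 1_I(\eta_1)\varphi(\eta_2))\big|\le2\epsilon(\|\varphi\|_\infty+\|\varphi'\|_1).\tag{10}
$$
Also, $\mathbb EQ\{|\eta_i|>T\}\le3\epsilon$ up to a negligible term.

We shall draw $\tau$ uniformly and $\theta,\theta'$ from $N(0,R^{-1}I)$, independently of each other and of $Q$. These parameters are admissible except with negligible probability.

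A node $i$ is *regular* if $|u_1^i|,|u_2^i|\le T$ and $R/2\le|\zeta^i|^2\le2R$. Two nodes are *neighbors*, written $i\sim j$, if $|\langle\zeta^i,\zeta^j\rangle|\ge R/(8k)$. A realization of $Q$ is *$N$-spread* if its regular nodes have total weight at least $3/4$ and
$$
\sum_{i\sim j}w_iw_j\le\frac1N.
$$
As in the theory of spherical designs [6], we control this sum by a moment tensor. For nonnegative weights, and with the Euclidean tensor norm,
$$
\sum_{i\sim j}w_iw_j\le\Big(\frac{8k}R\Big)^{2\ell}\sum_{i,j}w_iw_j\langle\zeta^i,\zeta^j\rangle^{2\ell}=\Big(\frac{8k}R\Big)^{2\ell}\|Q(\zeta^{\otimes2\ell})\|^2.\tag{11}
$$
For comparison, $\|P(\zeta^{\otimes2\ell})\|^2=\mathbb E\langle\zeta,\zeta'\rangle^{2\ell}\le CR^\ell$, where $\zeta,\zeta'$ are independent and standard normal.

**Lemma 4.** *Let $Q$ be $\epsilon$-accurate with $\epsilon=\sigma^{2\ell}R^{-\ell/2}$, and let $R$ be large. After deleting some nodes, $Q$ is $C\epsilon$-accurate and, with probability at least $1/2$, it is $N$-spread for $N=cR^\ell T^{-10\ell}$.*

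*Proof.* Delete the nodes with $|u_1|>T$, $|u_2|>T$ or $\sigma|\zeta|>2T\sqrt R$. A node of the third kind satisfies $|\eta_2|>T$ with probability at least $1/2$ over $\theta$. Hence the expected deleted weight is at most $C\epsilon$. We denote the remaining measure by $Q$ again.

For $1\le m\le2\ell$ consider the polynomial $\pi(\theta)=(Q-P)(\eta_2^m)$. Except with negligible probability over $\theta$, all nodes satisfy $|\eta_2|\le3T^2$. The exceptional event contributes negligibly to $\mathbb E_\theta|\pi|$, because $\mathbb E_\theta\pi^2\le CT^{2m}$. Apply (10) to the $m$-th power, continued constantly outside $[-3T^2,3T^2]$. This modification changes the $P$-integral negligibly, so
$$
\mathbb E\,\mathbb E_\theta|\pi(\theta)|\le CT^{2m}\epsilon.
$$
For polynomials of degree at most $m$ in normal variables, the $L_2$-norm is at most $C(m)$ times the $L_1$-norm [10, Theorem 5.10]. The Hermite component of degree $m$ of $\pi$ has norm $\sqrt{m!}\,\sigma^mR^{-m/2}\|(Q-P)(\zeta^{\otimes m})\|$. Consequently
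$$
\mathbb E\|(Q-P)(\zeta^{\otimes m})\|\le CT^{2m}\epsilon\,\sigma^{-m}R^{m/2}\le CT^{2m}R^{(m-\ell)/2}.\tag{12}
$$

For $m=2,4$ we have $|(Q-P)(|\zeta|^m)|\le R^{m/4}\|(Q-P)(\zeta^{\otimes m})\|$. Since $\ell\ge3$, (12) implies $\mathbb EQ((|\zeta|^2/R-1)^2)\to0$. The regular nodes therefore have weight at least $3/4$ with probability tending to one.

For $m=2\ell$, (12) shows that $\|Q(\zeta^{\otimes2\ell})\|\le CT^{4\ell}R^{\ell/2}$ with probability at least $3/4$. Now apply (11). $\square$

The second lemma shows that a spread rule has a large error. It uses an approximate form of Rudin's inequality for dissociated frequencies [14].

**Lemma 5.** *Let $Q$ be $\epsilon$-accurate and, with probability at least $1/2$, $N$-spread for some $N\ge1$. Then, for large $R$,*
$$
\epsilon\ge\frac{c\sqrt N}{n\,\omega^{3/2}\,T^{5/2}},\qquad\text{where }\omega=\frac{\sqrt R}\sigma.
$$

*Proof.* Put $\delta=N/(1280\,n\omega)$. Regular nodes are their own neighbors, so $N\le2n$ and $\delta\le1$. Draw $t$ independently and uniformly from $[-4T,4T]$, and let $\mathcal S$ be the set of nodes in the slab $t<\eta_1\le t+\delta$. With the standard normal vector $\Theta=\sqrt R\,\theta$ define
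$$
Z=Q\big(\mathbb 1_{(t,t+\delta]}(\eta_1)\,e^{\mathrm i\omega\eta_2}\big)=\sum_{j\in\mathcal S}w_je^{\mathrm i\omega u_2^j}e^{\mathrm i\langle\Theta,\zeta^j\rangle}.
$$
Under $P$, the conditional variance of $u_2$ given $\eta_1$ and $\zeta$ is at least $1/2$. The corresponding $P$-integral thus has modulus at most $e^{-\omega^2/4}$. We continue the exponential constantly outside $[-T,T]$ and apply (10). Up to a negligible term this gives
$$
\mathbb E|Z|\le C\omega T\epsilon.\tag{13}
$$
We now bound $\mathbb E|Z|$ from below.

*Step 1: good nodes.* Fix an $N$-spread realization. Call two nodes *close* if $|\zeta^i-\zeta^j|\le1$ and $|u_2^i-u_2^j|\le1/\omega$. Two nodes that are not close satisfy $|\eta_1^i-\eta_1^j|\le\delta$ with probability at most $2\delta\omega$ over $(\tau,\theta')$.

Let $r_i$ be the weight of those neighbors $j$ of $i$ that are not close to $i$ and satisfy $|\eta_1^i-\eta_1^j|\le\delta$. Then $\mathbb E\sum_iw_ir_i\le2\delta\omega/N$. A node $i$ is *good* if it is regular and
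$$
w_i\ge\frac1{8n},\qquad r_i\le\frac1{80n},\qquad|\eta_1^i|\le3T.
$$
The first condition excludes weight at most $1/8$. By Markov's inequality, the second excludes expected weight at most $1/8$. Among the regular nodes, the third excludes negligible expected weight. So the good nodes have expected weight at least $1/3$.

Let $G$ be the weight of the good nodes in $\mathcal S$, and put $G=0$ if $Q$ is not $N$-spread. Averaging over all random quantities, we obtain
$$
\mathbb EG\ge\frac{\delta}{48T}.\tag{14}
$$

*Step 2: a test function.* Fix everything except $\Theta$ and suppose $G>0$. Choose a maximal set $\mathcal S'$ of good nodes in $\mathcal S$ in which no two distinct nodes are neighbors. For $i\in\mathcal S'$ let $\mu_i$ be the weight of the neighbors of $i$ in $\mathcal S$. Maximality gives $\sum_i\mu_i\ge G$, and $\mu_i\ge1/(8n)$. Hence
$$
|\mu|^2:=\sum_{i\in\mathcal S'}\mu_i^2\ge\frac G{8n}.\tag{15}
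$$
Define $\Psi=\sum_{i\in\mathcal S'}\mu_ie^{\mathrm i\omega u_2^i}e^{\mathrm i\langle\Theta,\zeta^i\rangle}$. Then
$$
\operatorname{Re}\mathbb E_\Theta Z\bar\Psi=\sum_{i\in\mathcal S'}\mu_i\sum_{j\in\mathcal S}w_j\cos\big(\omega(u_2^j-u_2^i)\big)\,e^{-|\zeta^j-\zeta^i|^2/2}.
$$
Let $\mu_i'\ge1/(8n)$ be the weight of the nodes of $\mathcal S$ that are close to $i$. They contribute at least $\cos(1)e^{-1/2}\mu_i'\ge0.325\mu_i'$ to the inner sum. The other neighbors of $i$ in $\mathcal S$ have weight at most $r_i\le0.1\mu_i'$. Non-neighbors satisfy $|\zeta^j-\zeta^i|^2\ge R/4$ and contribute negligibly. Since $\mu_i\le1.1\mu_i'$,
$$
\operatorname{Re}\mathbb E_\Theta Z\bar\Psi\ge|\mu|^2/5.\tag{16}
$$

*Step 3: moments of the test function.* Expand $\mathbb E_\Theta|\Psi|^{2k}$ as a sum over pairs of $k$-tuples. Pairs that are rearrangements of each other contribute at most $k!\,|\mu|^{2k}$.

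For any other pair, the frequency is a nonzero integer combination of at most $2k$ vectors $\zeta^i$ with $i\in\mathcal S'$. Their Gram matrix has smallest eigenvalue at least $R/2-2k\cdot R/(8k)=R/4$. These pairs therefore contribute at most $e^{-R/8}n^k|\mu|^{2k}\le|\mu|^{2k}$ in total. Thus $\|\Psi\|_{2k}\le\sqrt{2k}\,|\mu|$.

By (16), Hölder's inequality and $|Z|\le1$,
$$
(\mathbb E_\Theta|Z|)^{1-1/(2k)}\ge\frac{|\mu|}{5\sqrt{2k}}.
$$
The right-hand side is at least $R^{-C}$, and $k\ge\log R$. Together with (15) this gives
$$
\mathbb E_\Theta|Z|\ge\frac{c|\mu|}{\sqrt k}\ge c\sqrt{\frac G{nk}}.\tag{17}
$$
The resulting bound is trivial if $G=0$.

*Step 4: averaging.* Let $\Delta=|(Q-P)\{t<\eta_1\le t+\delta\}|$. The slab has $P$-measure at most $\delta$, so $G\le\delta+\Delta$ and
$$
\sqrt G\ge\frac{\min\{G,\delta\}}{\sqrt\delta}\ge\frac{G-\Delta}{\sqrt\delta}.
$$
Up to negligible terms $\mathbb E\Delta\le2\epsilon$, and (13), (14) and (17) yield
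$$
C\omega T\epsilon\ge\frac c{\sqrt{nk\delta}}\Big(\frac\delta{48T}-2\epsilon\Big).
$$
Since $(n\delta)^{-1/2}\le C\omega$, we conclude that $\epsilon\ge c\sqrt{\delta/n}\,\omega^{-1}T^{-5/2}$. This bound is at least $R^{-C}$, so it absorbs the negligible terms. $\square$

*Proof of Theorem 3.* Otherwise $Q$ is $\epsilon$-accurate with $\epsilon=R^{-\ell(b+1/2)}=\sigma^{2\ell}R^{-\ell/2}$. Lemmas 4 and 5, with $\omega=R^{(1+b)/2}$, give
$$
n\ge cR^{(\ell-3/4)(1+b)}T^{-C}.
$$
For large $R$ this contradicts the bound on $n$. $\square$

*Proof of Theorem 1.* If $\beta>0$, Theorem 2 applies for every $p>1/\beta$ and gives the lower estimate for $\alpha^*$. If $\beta=0$, we use MC and Lemma 1 with $S=\log n$. The cells have bounded Vapnik–Chervonenkis dimension, so their expected MC discrepancy is $O(n^{-1/2})$.

If $b>\beta$, infinitely many $R$ satisfy $\lambda_{R+2}\ge R^{-b}$. Theorem 3 then shows
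$$
\alpha^*\le\frac{\ell(b+1/2)}{(\ell-1)(1+b)}.
$$
Let $\ell\to\infty$ and $b\downarrow\beta$.

Finally, $\alpha^*\le1$ holds in all cases. A step function with $n$ jumps has $L_1[0,1]$-distance at least $c/n$ from the normal distribution function, so (9) with $\eta_1=u_1$ and $t_2=\infty$ forces $\epsilon\ge c/n$. $\square$

Lemma 5 also shows that an order above $1/2$ requires a variance far above that of MC for some integrands.

**Corollary 1.** *Let $\beta<\infty$. Let $Q_{n,d}$ be unbiased scenario rules with $\operatorname{Var}Q_{n,d}(F)\le\Gamma_d\operatorname{Var}_P(F)/n$ for all $F\in L_2(P)$, where $\Gamma_d=d^{o(1)}$. Then, for the recourse data and $\kappa$ of Theorem 3, $\sup_de(Q_{n,d})$ is not $O(n^{-\alpha})$ for any $\alpha>1/2$.*

*Proof.* Take $b>\beta$ and $n=R^\ell$. Then
$$
\mathbb E\|(Q-P)(\zeta^{\otimes2\ell})\|^2\le\Gamma_dP(|\zeta|^{4\ell})/n\le C\Gamma_dR^\ell.
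$$
By (11) and unbiasedness, $Q$ is $R^{\ell-o(1)}$-spread with probability at least $1/2$. Lemma 5 gives $e(Q)\ge n^{-1/2}R^{-(1+b)}$ for large $R$. Since $\ell$ is arbitrary, the assertion follows. $\square$

The corollary covers Latin hypercube sampling [12] and scrambled Halton points [13], with or without PCA.

*Remark 2.* For $b>0$, setting $\zeta=0$ changes the integrand (8) by $O(\sigma)$ in mean square. So two principal components carry all but $O(\sigma)$ of its variance, and low effective dimension does not remove the obstruction.

*Remark 3.* If the variance condition in (A3) is dropped, the proof of Theorem 3 applies with $b=0$ and a smaller $\chi$. No dimension-independent order above $1/2$ is then possible, whatever the eigenvalues are.

## 6 Rules with signed weights

**Theorem 4.** *Let $\beta\ge2$ and $\varepsilon>0$. There are signed rules $Q$ with at most $n$ nodes, depending only on $n,d,\varepsilon,\kappa$ and $(\lambda_j)$, such that $e(Q)\le Cn^{-1+\varepsilon}$ for all rational recourse data.*

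*Proof.* Fix $p\in(1/2,1)$ and a small $\delta>0$. Then $\sum_j\lambda_j^p<\infty$. Let $n$ be large, $\rho=\kappa/4$, $T=\log n$ and $\Omega^2=\rho^{-1}\log n$.

Choose a smooth, even, real function $\psi(t)=\sum_{k\in\mathbb Z}\psi_ke^{\mathrm ikt}$ that equals $t^2/2$ on $[-1,1]$. On the coordinates $(\xi_j)_{j>s}$ define the signed compound Poisson measure
$$
\nu=\sum_{m\ge0}\frac{\Pi^{*m}}{m!}=\sum_i\nu_i\delta_{\zeta^i},\qquad\Pi=-\Omega^2\sum_{j>s}\lambda_j\sum_k\psi_k\,\delta_{ke_j/\Omega}.
$$
Its Fourier transform is $\exp(-\Omega^2\sum_{j>s}\lambda_j\psi(a_j/\Omega))$. For $|a|\le\Omega$ this is exactly the Fourier transform of the corresponding marginal of $P$.

The sum of the $p$-th powers of the absolute weights is subadditive, and it is submultiplicative under convolution. Moreover, $\sum_m(x^m/m!)^p\le e^{C(x^p+x)}$ for $x\ge0$. Factoring $\nu$ over the coordinates gives
$$
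\log\sum_i|\nu_i|^p\le C\Omega^{2p}+C\Omega^2\sum_{j>s}\lambda_j.
$$
We fix $s$ so large that $\lambda_{s+1}\le\rho$ and, for large $n$,
$$
\sum_i|\nu_i|^p\le n^\delta,\qquad\Omega^2\sum_{j>s}\lambda_j\sum_k|\psi_k|\le\delta\log n.
$$
The $\psi_k$ decay faster than every power. The series for $\nu$ therefore yields
$$
\int(1+|\xi|)^M\,d|\nu|\le C(M)\,n^{2\delta}\qquad\text{for every }M.\tag{18}
$$

Define $\mu$ and $Q$ as in (4), but use $L_i=\lfloor n^{1-\delta}|\nu_i|^p\rfloor$ Kronecker points for atom $i$. Atoms with $L_i=0$ are omitted. There are at most $n$ nodes. Lemma 2 and $\min\{1,x\}\le x^{(1-p)/p}$ give
$$
\mathbb ED_S(\mu,\gamma_s^T\otimes\nu)\le C(\log n)^C\sum_i|\nu_i|\min\{1,n^{\delta-1}|\nu_i|^{-p}\}\le Cn^{2\delta-(1-\delta)(1-p)/p}.
$$
Replacing $\gamma_s^T$ by $\gamma_s$ costs $O(1/n)$. By (5), (18) and Fourier inversion,
$$
D_S(\gamma_s\otimes\nu,P)\le CS^rn^{2\delta}\int_{|\omega|>\Omega}e^{-3\rho|\omega|^2/2}\,d\omega\le CS^rn^{2\delta-1}.
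$$
In Lemma 1 we take for $S$ a positive power of $n$ so small that $S^{C+r}\le n^\delta$. Since $\mathbb E|\mu|\le\gamma_s\otimes|\nu|$, estimate (18) with large $M$ shows that the integral in (3) has mean $O(1/n)$. It remains to choose $p$ close to $1/2$ and $\delta$ close to $0$. $\square$

## 7 Conclusions

For fixed rational recourse data and nondegenerate normal right-hand sides, the decay of the covariance eigenvalues decides what a scenario generator can achieve without knowing $H$. Any polynomial decay permits a dimension-independent order above that of MC. Orders arbitrarily close to one require faster than polynomial decay. This limitation applies in particular to scrambled Sobol' points and shifted lattice rules combined with PCA. For $\beta\ge2$ it is caused by the nonnegativity of the probabilities.

We have not determined $\alpha^*$ exactly for $0<\beta<\infty$. Theorem 1 fixes $1-\alpha^*$ within a factor of two. The construction uses about $R^{2\ell}$ nodes to match the moments of degree $2\ell$ in $R$ variables, whereas the lower bound forces only about $R^\ell$. Random recourse costs and coupled second stages of growing size are not covered by the upper bounds, and the constants have not been optimized.

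## References

1. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990).
2. Bansal, N.: On a generalization of iterated and randomized rounding. In: Proceedings of the 51st ACM Symposium on Theory of Computing, pp. 1125–1135 (2019).
3. Blair, C. E., Jeroslow, R. G.: The value function of a mixed integer program: I. Discrete Mathematics **19**, 121–138 (1977).
4. Chen, W. W. L., Travaglini, G.: An $L^1$ estimate for half-space discrepancy. Acta Arithmetica **146**, 203–214 (2011).
5. Colzani, L., Gigante, G., Travaglini, G.: Trigonometric approximation and a general form of the Erdős Turán inequality. Transactions of the American Mathematical Society **363**, 1101–1123 (2011).
6. Delsarte, P., Goethals, J. M., Seidel, J. J.: Spherical codes and designs. Geometriae Dedicata **6**, 363–388 (1977).
7. Dick, J.: The curse of dimensionality for geometric $L_1$-discrepancies with nonnegative weights. arXiv:2607.24290 (2026).
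8. Griewank, A., Kuo, F. Y., Leövey, H., Sloan, I. H.: High dimensional integration of kinks and jumps – smoothing by preintegration. Journal of Computational and Applied Mathematics **344**, 259–274 (2018).
9. He, Z., Wang, X.: On the convergence rate of randomized Quasi-Monte Carlo for discontinuous functions. SIAM Journal on Numerical Analysis **53**, 2488–2503 (2015).
10. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997).
11. Leövey, H., Römisch, W.: Randomized QMC methods for mixed-integer two-stage stochastic programs with application to electricity optimization. In: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2018). Springer, Cham (2020).
12. Owen, A. B.: Monte Carlo variance of scrambled net quadrature. SIAM Journal on Numerical Analysis **34**, 1884–1910 (1997).
13. Owen, A. B., Pan, Z.: Gain coefficients for scrambled Halton points. SIAM Journal on Numerical Analysis **62**, 1021–1038 (2024).
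14. Rudin, W.: Trigonometric series with gaps. Journal of Mathematics and Mechanics **9**, 203–227 (1960).
15. Schultz, R.: Rates of convergence in stochastic programs with complete integer recourse. SIAM Journal on Optimization **6**, 1138–1152 (1996).
16. Zech, J., Schwab, Ch.: Convergence rates of high dimensional Smolyak quadrature. ESAIM: Mathematical Modelling and Numerical Analysis **54**, 1259–1307 (2020).
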